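\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1:} }{\hfill\rule{1ex}{1ex}\par\medskip}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Local Time in the Fluctuations of Regenerative Processes with Dependent Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the functional limit law for the time average of a bounded function of several regenerative processes that are built from i.i.d.\ vectors of dependent cycles. The vector of cycle lengths is assumed to be spread out and to have finite second moments. The limit is a Gaussian process plus an explicit multiple of a Brownian local time for each pair of processes with equal mean cycle lengths. It follows that, under these assumptions, all such time averages are asymptotically normal if and only if the centered cycle occupation measures of every such pair are uncorrelated. The coefficients are computed for parallel queues with dependent vacations, for clearing processes and for a status updating system.
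\end{abstract}

\noindent{\bf AMS Subject Classification (MSC2020):} Primary 60K05, 60F17; Secondary 60J55, 60K25.

\section{Introduction}

Three models, described below, motivate our question. Each consists of regenerative processes $X_1,\ldots,X_m$ whose $k$th cycles depend on one another, while the vectors of cycles are i.i.d.\ in $k$. The structure and the models are taken from Jacobovic and Kella \cite{jk19}, who proved that the joint limiting distribution has product form when the cycle lengths are nonarithmetic with distinct finite means. In practice a performance measure is estimated by a time average $t^{-1}\int_0^tF(X_1(s),\ldots,X_m(s))\,ds$. Is the error of this estimate asymptotically normal? For a single regenerative process the answer is classical \cite{s55,gw93}. That theory does not apply here, because the joint process need not regenerate at all.

Theorem~\ref{thm:main} in Section~\ref{sec:main} gives the limit law of the error when $F$ is bounded and the vector of cycle lengths is spread out with finite second moments. The limit is normal if the means are distinct, but it can fail to be normal if two of them coincide. The reason is that the lag between the $k$th regeneration epochs of two such processes is a centered random walk. Up to time $t$ it is near zero for a random time of order $\sqrt t$, and during this time the two processes run through dependent cycles together. This is too short to affect the average, but it is exactly the order of the error. Section~\ref{sec:models} returns to the models.

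The closest limit theorem that we know of is that of Kifer and Varadhan \cite{kv14}, for one mixing process observed on several deterministic clocks. Their limit is Gaussian. We borrow their idea of treating each component of $F$ by a martingale on its own time scale. Kordalis and Trevezas \cite{kt26a,kt26b} study vector renewal sequences stopped on leaving a rectangle, including ties between the coordinates. Their results concern counts, the terminal cycle and rewards summed over whole cycle vectors, whereas our integral pairs cycles that have different indices. Local time limits for functionals of a random walk are classical (see, e.g., \cite{bi95}), and a local time drift also arises in homogenization with an interface \cite{hm11}. General background may be found in \cite{a03}.

\subsection{Parallel queues with dependent vacations}\label{sec:q}
Let $Q_1,\ldots,Q_m$ be independent L\'evy processes without negative jumps, with $\beta_i=-EQ_i(1)>0$. The content $X_i$ of queue $i$ begins its $k$th cycle at a level $U^i_k>0$ and follows the increments of $Q_i$ until it reaches zero, at which point the next cycle begins. The vectors $(U^1_k,\ldots,U^m_k)$ are i.i.d.\ and independent of the inputs. In an M/G/1 queue, $U^i_k$ is the length of a server vacation; see, e.g., \cite{kw91,kw92}. A natural instance is that of statistically identical queues whose servers work through one common list of vacation lengths. Is the empirical Laplace transform of the total workload then asymptotically normal?

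\subsection{Clearing processes}\label{sec:c}
Now let $Q_1,\ldots,Q_m$ be independent nonzero subordinators, and let $X_i(t)$ be the input to buffer $i$ since it was last cleared (see, e.g., \cite{s74,w81}). The vectors $(T^1_k,\ldots,T^m_k)$ of times between clearings are i.i.d.\ and independent of the inputs. If two buffers are cleared at the same average rate, which feature of their dependence determines the error of a joint time average?

\subsection{Status updating}\label{sec:u}
Each of $m$ sources sends updates through its own channel, and a new update preempts the one in transmission. For related models see \cite{hm15,yk12}. The $k$th update of source $i$ needs a transmission time $V^i_k$, and the next one is generated $T^i_k$ time units after it. The vectors $(T^1_k,\ldots,T^m_k)$ are i.i.d. Each source has an i.i.d.\ sequence of transmission times, independent of everything else. The system is up to date when the latest update of every source has been delivered. How does the fraction of time during which it is up to date fluctuate?

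\section{The main result}\label{sec:main}

Let $m\ge2$ and $[m]=\{1,\ldots,m\}$. Let $\omega_k=((X^i_k(\cdot),T^i_k))_{i\in[m]}$, $k\ge1$, be i.i.d., and let $\omega=((X^i(\cdot),T^i))_{i\in[m]}$ be one more independent copy. Each $T^i$ is nonnegative, and each $X^i(\cdot)$ is right continuous with values in a separable metric space. Vectors indexed by $[m]$ are written in bold. Put $\bS_k=\bT_1+\cdots+\bT_k$, $N^i(t)=\sup\{k:S^i_k\le t\}$ and
\[
X_i(t)=X^i_{N^i(t)+1}\big(t-S^i_{N^i(t)}\big).
\]
We make two assumptions.
\begin{description}
\item[(i)] $E(T^i)^2<\infty$ for every $i$.
\item[(ii)] $\bT$ is spread out: for some $k$, the law of $\bS_k$ is not singular with respect to Lebesgue measure on $\mathbb R^m$.
\end{description}
By (ii), each $T^i$ is spread out, $\mu_i=ET^i>0$, and $d_{ij}^2=\Var(T^i-T^j)>0$ for $i\ne j$. We call a pair $i<j$ \emph{tied} if $\mu_i=\mu_j$.

Let $X_1^*,\ldots,X_m^*$ be \emph{independent} stationary versions of $X_1,\ldots,X_m$, independent also of $\omega$. The law of $X_i^*(0)$ and the centered occupation measure of a cycle are
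\[
\pi_i=\frac1{\mu_i}E\int_0^{T^i}\delta_{X^i(u)}\,du,\qquad
\eta^i=\int_0^{T^i}\big(\delta_{X^i(u)}-\pi_i\big)\,du .
\]
Set $\pi=\bigotimes_i\pi_i$. We write $\nu f$ for the integral of $f$ against a signed measure $\nu$. If $\nu$ acts on only some of the variables of $f$, then $\nu f$ is a function of the others. For $J\subset[m]$, a bounded Borel function $f$ of $x_J=(x_i)_{i\in J}$ is \emph{degenerate on $J$} if $\pi_if\equiv0$ for all $i\in J$. Every bounded Borel $F$ has the Hoeffding decomposition \cite{h48}
\begin{equation}\label{eq:hoeff}
F=\pi F+\sum_{J\ne\emptyset}F_J,\qquad
F_J(x_J)=\Big(\bigotimes_{i\in J}(\delta_{x_i}-\pi_i)\otimes\bigotimes_{i\notin J}\pi_i\Big)F,
\end{equation}
in which $F_J$ is degenerate on $J$. Define
\begin{gather*}
Y^i=\eta^iF_{\{i\}},\qquad
c_{ij}=E\big[(\eta^i\otimes\eta^j)F_{\{i,j\}}\big],\\
\sigma_J^2=2\int_0^\infty E\big[F_J(X^*_J(0))F_J(X^*_J(s))\big]ds,\qquad
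\sigma^2=\sum_{|J|\ge2}\sigma_J^2 .
\end{gather*}
For $|J|\ge2$ the last integral converges absolutely, by Lemma~\ref{lem:var} below. Let $(\bB,\bW)$ be a centered $2m$-dimensional Brownian motion with the covariance matrix of $(\bT,\mathbf Y)$, and let $W_0$ be an independent standard Brownian motion. Finally, let
\[
L_{ij}(t)=\lim_{\delta\downarrow0}\frac1{2\delta}\int_0^t1\{|B_i(s)-B_j(s)|\le\delta\}\,ds
\]
be the local time of $B_i-B_j$ at zero.

\begin{theorem}\label{thm:main}
Assume (i) and (ii), and let $F$ be bounded and Borel. As $n\to\infty$, the processes
\[
Z_n(t)=\frac1{\sqrt n}\int_0^{nt}\big(F(\bX(s))-\pi F\big)\,ds
\]
converge in distribution in $C[0,\infty)$ to
\begin{equation}\label{eq:limit}
Z(t)=\sum_{i=1}^mW_i(t/\mu_i)+\sigma W_0(t)+\sum_{i<j:\ \mu_i=\mu_j}c_{ij}L_{ij}(t/\mu_i).
\end{equation}
\end{theorem}

The proof reveals the cycle vectors one at a time and applies a discrete product rule to the conditional laws of the $m$ coordinates (Lemma~\ref{lem:dec}). The first order terms form martingales and the second order terms produce the local times. These terms involve the values of those processes that have already been revealed further ahead in time. Lemma~\ref{lem:shift} lets us average such values out.

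We use the following conventions. Put $\cF_k=\sigma(\omega_1,\ldots,\omega_k)$ and $D^{ij}_k=S^i_k-S^j_k$. Sums over $k<nt$ run over $0\le k<\lfloor nt\rfloor$. For vectors, $|\cdot|$ is the maximum norm and $\be_i$ is the $i$th unit vector. For measures, $\|\cdot\|$ is the total variation norm. For functions on $\mathbb R$ or $\mathbb R^2$, $\|\Gamma\|_*=\int|\Gamma|+\sup|\Gamma|$. Constants $C$ may depend on the model, on $t$ and on whatever else has been fixed, but not on $n,k,\delta,\varepsilon$ or the shift $\bv$ below. A sequence of processes is \emph{C-tight} if it is tight in the Skorokhod topology and all its limits are continuous.

Two known results will be needed.
\begin{description}
\item[(R)] A zero-delayed regenerative process whose cycle length is spread out with a finite second moment can be coupled with its stationary version at an integrable time (see \cite{l82} and \cite[Chapter 10]{t00}). Hence there is a nonincreasing integrable $\rho:[0,\infty)\to[0,2]$ with
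\[
\|\cL(X_i(t+\cdot))-\cL(X^*_i(\cdot))\|\le\rho(t),\qquad t\ge0,\ i\in[m].
\]
We put $\rho=0$ on $(-\infty,0)$.
\item[(M)] Let $\xi_k$ be $\cF_{k+1}$-measurable vectors with $E[\xi_k|\cF_k]=0$ and $|\xi_k|\le C(1+|\bT_{k+1}|)$. Then the processes $n^{-1/2}\sum_{k<nt}\xi_k$ are C-tight. If also $n^{-1}\sum_{k<nt}E[\xi_k\xi_k^\top|\cF_k]\to t\Sigma$ in probability for each $t$, they converge to a Brownian motion with covariance matrix $\Sigma$. Indeed, by (i) the conditional variances are bounded and Lindeberg's condition holds, so \cite[VI.3.26, VI.4.13, VIII.3.33]{js03} apply.
\end{description}

\begin{lemma}\label{lem:rw}
For $k\ge0$, $\bv\in\mathbb R^m$, distinct $i,j,l$ and Borel $\Gamma\ge0$,
\begin{gather}
\|\cL(\bS_k+\bv)-\cL(\bS_k)\|\le\frac{C(1+|\bv|)}{\sqrt{1+k}},\label{eq:tv}\\
E\,\Gamma(D^{ij}_k)\le\frac{C\|\Gamma\|_*}{\sqrt{1+k}},\qquad
E\,\Gamma(D^{ij}_k,D^{il}_k)\le\frac{C\|\Gamma\|_*}{1+k},\label{eq:conc}
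\end{gather}
where $C$ depends only on the law of $\bT$.
\end{lemma}

\begin{proof}
This is a standard splitting argument. The convolution square of a bounded integrable function is continuous. So by (ii) there are an integer $q$ and $a\in(0,1)$ such that $\cL(\bS_q)$ dominates $a$ times the uniform law on some cube. Thus $\bS_k$ is distributed as $\mathbf U_1+\cdots+\mathbf U_N+\mathbf R$, where $N$ is binomial with parameters $\lfloor k/q\rfloor$ and $a$, and the $\mathbf U_r$ are i.i.d.\ uniform on the cube and independent of $(N,\mathbf R)$. Given $N\ge1$, the coordinates of $\mathbf U_1+\cdots+\mathbf U_N$ are independent and have unimodal densities bounded by $C/\sqrt N$. A unimodal density $g$ satisfies $\int|g(x+v)-g(x)|dx\le2|v|\sup g$. Hence the three bounds hold conditionally on $(N,\mathbf R)$ with $N$ in place of $k$, trivially so when $N=0$. Now use $E(1+N)^{-1}\le C/(1+k)$ and Jensen's inequality.
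\end{proof}

Let $R$ be a finite, possibly empty, set of triples $(l,a,u)$ with $l,a\in[m]$ and $u\ge0$. For a Borel function $\phi$, consider the random function
\begin{equation}\label{eq:Phi}
\Phi(\bs)=\phi\Big(\bs,\big(X_l(s_a+u)\big)_{(l,a,u)\in R}\Big)\prod_{(l,a,u)\in R}1\{s_a+u<s_l\}
\end{equation}
of $\bs\in[0,\infty)^m$. Call $\bv\in[0,\infty)^m$ \emph{admissible} if $v_l=0$ for all $(l,a,u)\in R$. For such $\bv$ the indicators make $\Phi(\bS_k+\bv)$ measurable with respect to $\cF_k$.

\begin{lemma}\label{lem:shift}
Suppose that $|\phi(\bs,\cdot)|\le G(\bs)$, where either $G$ is constant and $p=0$, or $G(\bs)=\Gamma(s_i-s_j)$ with $i\ne j$, $\|\Gamma\|_*<\infty$ and $p=1/2$. Then for each $t>0$,
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\ \sup_{\bv}\ n^{p-1}E\Big|\sum_{k<nt}\big(\Phi(\bS_k+\bv)-\Phi(\bS_k)\big)\Big|=0,
\]
where the supremum is over admissible $\bv$ with $|\bv|\le\delta\sqrt n$.
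\end{lemma}

\begin{proof}
By \eqref{eq:conc}, $\sup_{\bs}EG(\bs+\bS_k)\le C(1+k)^{-p}$. Hence $G_k=G(\bS_k)+G(\bS_k+\bv)$ satisfies
\begin{equation}\label{eq:G}
EG_k\le C(1+k)^{-p},\qquad EG_rG_k\le C(1+r)^{-p}(1+k-r)^{-p}\quad(r\le k).
\end{equation}
Take $\varepsilon\in(0,1/2)$ so small that no ratio $\mu_a/\mu_l$ lies in $[1-2\varepsilon,1)$. The terms with $k<\varepsilon n$ contribute at most $C\varepsilon^{1-p}$ to the upper limit.

For $k\ge\varepsilon n$ put $b=\lfloor\varepsilon k\rfloor$. Let $\Phi_k(\bs)$ be $\Phi(\bs)$ multiplied by the indicator that
\[
s_a+u\notin[S^l_{k-2b},S^l_{k-b})\quad\text{for all }(l,a,u)\in R,
\]
and let $\zeta_k=\Phi_k(\bS_k+\bv)-\Phi_k(\bS_k)$. Then $\zeta_k$ is $\cF_k$-measurable and $|\zeta_k|\le G_k$. By the strong law and the choice of $\varepsilon$, with probability tending to one the new indicator equals one at $\bs=\bS_k+\bv$ for all $k\ge\varepsilon n$ and all $|\bv|\le\sqrt n$. Also $E(\sum_{k<nt}G_k)^2\le Cn^{2-2p}$. By the Cauchy--Schwarz inequality, it is therefore enough to estimate $\sum_{\varepsilon n\le k<nt}\zeta_k$.

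Write $\omega^-=(\omega_1,\ldots,\omega_{k-2b})$, $\mathbf Z=\bS_{k-b}-\bS_{k-2b}$ and $\omega^+=(\omega_{k-b+1},\ldots,\omega_k)$. These three are independent, and they determine $\bS_k$. The path of $X_l$ on $[0,S^l_k)\setminus[S^l_{k-2b},S^l_{k-b})$ is determined by $\omega^-$, $\omega^+$ and the $l$th coordinate of $\mathbf Z$. Adding $\bv$ to $\mathbf Z$ does not change this coordinate when $(l,a,u)\in R$. So there is a single function $\Psi$ with
\[
\Phi_k(\bS_k)=\Psi(\omega^-,\mathbf Z,\omega^+),\qquad\Phi_k(\bS_k+\bv)=\Psi(\omega^-,\mathbf Z+\bv,\omega^+),
\]
and $|\Psi(\omega^-,\mathbf z,\omega^+)|\le G(\bS_{k-2b}+\mathbf z+\bS_k-\bS_{k-b})$. Integrating out $\omega^+$ leaves a function bounded by $C(1+b)^{-p}$. We then integrate out $\mathbf Z$, using \eqref{eq:tv} and $1+b\ge\varepsilon^2n$, and obtain
\[
|E[\zeta_k|\cF_{k-2b}]|\le C(1+|\bv|)(1+b)^{-p-1/2}\le C\varepsilon^{-2}n^{-p}(\delta+n^{-1/2}).
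\]
Use this to bound $E\zeta_r\zeta_k$ when $r\le k-2b$, and use \eqref{eq:G} when $k-2b<r\le k$. The result is
\[
\limsup_{n\to\infty}\ \sup_{\bv}\ n^{2p-2}E\Big(\sum_{\varepsilon n\le k<nt}\zeta_k\Big)^2\le C(\varepsilon^{-2}\delta+\varepsilon^{1-p}).
\]
Let $\delta\downarrow0$ and then $\varepsilon\downarrow0$.
\end{proof}

From now on $\delta\le1$ and $\tau=\delta\sqrt n$. Since Lemma~\ref{lem:shift} is uniform in $\bv$, it allows us to replace $\Phi(\bS_k)$ by an average of $\Phi(\bS_k+\bv)$ over admissible shifts of size at most $\tau$. Its first consequence is a result of classical type \cite{bi95}, in the joint form that we need. Let $\bB_n(t)=n^{-1/2}\sum_{k<nt}(\bT_{k+1}-E\bT)$.

\begin{lemma}\label{lem:lt}
Let $i<j$ and $\|\gamma\|_*<\infty$. The processes $n^{-1/2}\sum_{k<nt}\gamma(D^{ij}_k)$ converge in distribution to $L_{ij}(t)\int\gamma$ if the pair is tied, and to zero otherwise. The convergence holds jointly for finitely many $(i,j,\gamma)$, and jointly with any convergence $(\bB_n,\Xi_n)\Rightarrow(\bB,\Xi)$ of processes.
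\end{lemma}

\begin{proof}
We may assume that $\gamma\ge0$. The processes are then nondecreasing and the limits are continuous, so it suffices to consider finitely many $t$. Apply Lemma~\ref{lem:shift} with $R=\emptyset$, averaging over $\bv=v\be_i$, $v\in[0,\tau]$. This replaces the sum by $\int\gamma(x)\Lambda^x_{n,\delta}(t)dx$, where
\[
\Lambda^x_{n,\delta}(t)=\frac1{\delta n}\#\{k<nt:x-\tau\le D^{ij}_k\le x\}\le\frac t\delta .
\]
By \eqref{eq:conc}, $E|\Lambda^x_{n,\delta}(t)-\Lambda^0_{n,\delta}(t)|\le C(1+|x|)/(\delta\sqrt n)$. Dominated convergence gives
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}E\Big|n^{-1/2}\sum_{k<nt}\gamma(D^{ij}_k)-\Lambda^0_{n,\delta}(t)\int\gamma\Big|=0 .
\]
If $\mu_i\ne\mu_j$, then $\Lambda^0_{n,\delta}(t)\to0$ by the strong law. If $\mu_i=\mu_j$, the continuous mapping theorem shows that $\Lambda^0_{n,\delta}(t)$ converges to $\delta^{-1}\int_0^t1\{-\delta\le B_i(s)-B_j(s)\le0\}ds$, jointly as required. This tends a.s.\ to $L_{ij}(t)$ as $\delta\downarrow0$, and the usual approximation theorem \cite[Theorem 3.2]{b99} completes the proof.
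\end{proof}

The decomposition will also be needed for functions of two time points. For fixed $h\ge0$ put $X^h_i(s)=(X_i(s),X_i(s+h))$. Let $\pi^h_i$ be the law of $(X^*_i(0),X^*_i(h))$ and let $\pi^h=\bigotimes_i\pi^h_i$. We identify $X^0_i$ with $X_i$. Let $\nu^i_k(s)$ be the conditional law of $X^h_i(s)$ given $\cF_k$, obtained by integrating out $\omega_{k+1},\omega_{k+2},\ldots$. By (R),
\begin{equation}\label{eq:nu}
\nu^i_k(s)=\delta_{X^h_i(s)}\quad(s<S^i_k-h),\qquad\|\nu^i_k(s)-\pi^h_i\|\le\rho(s-S^i_k)\quad(s\ge S^i_k).
\end{equation}
The increment $\Delta^i_k(s)=\nu^i_{k+1}(s)-\nu^i_k(s)$ has conditional mean zero given $\cF_k$, and
\begin{equation}\label{eq:kappa}
\|\Delta^i_k(s)\|\le\kappa(T^i_{k+1},s-S^i_k),\qquad\kappa(T,u)=2\cdot1\{-h\le u<T\}+2\rho(u-T).
\end{equation}
Note that $\kappa\le4$ and $\int\kappa(T,u)du\le C(1+T)$. Write $\nu^J_k(s)=\bigotimes_{i\in J}\nu^i_k(s)$; this product need not be the joint conditional law. For $f$ degenerate on $J\ne\emptyset$, with respect to the $\pi^h_i$, define
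\begin{gather*}
\xi^I_k=\int_0^\infty\Big(\bigotimes_{i\in I}\Delta^i_k(s)\otimes\nu^{J\setminus I}_k(s)\Big)f\,ds,\qquad\emptyset\ne I\subset J,\\
M_n(t)=\frac1{\sqrt n}\sum_{k<nt}\sum_{i\in J}\xi^{\{i\}}_k,\qquad
A^{ij}_n(t)=\frac1{\sqrt n}\sum_{k<nt}E\big[\xi^{\{i,j\}}_k\big|\cF_k\big].
\end{gather*}
Put $N^J=\max_{i\in J}N^i$ and $\mu_J=\min_{i\in J}\mu_i$. Then $N^J(nt)/n\to t/\mu_J$ a.s., uniformly on compact sets.

\begin{lemma}\label{lem:dec}
The sequences $M_n$ and $A^{ij}_n$ are C-tight, and
\begin{equation}\label{eq:dec}
\frac1{\sqrt n}\int_0^{nt}f(X^h_J(s))\,ds=\Big(M_n+\sum_{i<j\text{ in }J}A^{ij}_n\Big)\Big(\frac{N^J(nt)}n\Big)+o_P(1),
\end{equation}
uniformly for $t$ in compact sets.
\end{lemma}

\begin{proof}
Let $V_k=\int_0^\infty\nu^J_k(s)f\,ds$ and $\underline S_k=\min_{i\in J}S^i_k$. By \eqref{eq:nu}, the integrand equals $f(X^h_J(s))$ for $s<\underline S_k-h$. By \eqref{eq:nu} and degeneracy, it is at most $\|f\|_\infty\rho(s-\underline S_k)$ in absolute value for $s\ge\underline S_k$. Hence
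\[
\Big|V_k-\int_0^{\underline S_k}f(X^h_J(s))\,ds\Big|\le C .
\]
For $k=N^J(nt)$ we have $0\le nt-\underline S_k\le|\bT_{k+1}|$, and $\max_{k\le n}|\bT_k|=o(\sqrt n)$ a.s.\ by (i). So the left side of \eqref{eq:dec} is $n^{-1/2}(V_{N^J(nt)}-V_0)+o_P(1)$. Expanding the product measure gives
\[
V_{k+1}-V_k=\sum_{\emptyset\ne I\subset J}\xi^I_k .
\]
The terms with $|I|=1$ satisfy the hypotheses of (M), so $M_n$ is C-tight.

If $I$ contains $i\ne j$, then \eqref{eq:kappa} gives $|\xi^I_k|\le C\Gamma_{\bT_{k+1}}(D^{ij}_k)$, where
\[
\Gamma_{\bT}(x)=\int\kappa(T^i,u)\kappa(T^j,u+x)\,du .
\]
With $\Theta=1+|\bT|$ we have $\sup\Gamma_{\bT}\le C\Theta$ and $\|\Gamma_{\bT}\|_*\le C\Theta^2$. Condition on $\bT_{k+1}$ and apply \eqref{eq:conc}. Since $E\Theta^2<\infty$,
\[
E(\xi^I_k)^2\le CE\min\{\Theta^2,\Theta^3/\sqrt{1+k}\}\to0 .
\]
By Doob's inequality, the terms with $|I|=2$ may thus be replaced by their conditional means given $\cF_k$. These are bounded by $C\Gamma(D^{ij}_k)$, where $\Gamma=E\Gamma_{\bT}$ has $\|\Gamma\|_*<\infty$. So the increments of $A^{ij}_n$ are dominated by those of a process covered by Lemma~\ref{lem:lt}, and $A^{ij}_n$ is C-tight.

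If $I$ contains a third index $l$, then $|\xi^I_k|$ is also bounded by a function of $(D^{ij}_k,D^{il}_k)$ whose $\|\cdot\|_*$ norm is at most $C(1+|\bT_{k+1}|)^3$. The two bounds in \eqref{eq:conc} together yield
\[
\sqrt{1+k}\,E|\xi^I_k|\le CE\min\{\Theta^2,\Theta^3/\sqrt{1+k}\}\to0 .
\]
Hence $\sum_{k<nt}E|\xi^I_k|=o(\sqrt n)$, which proves \eqref{eq:dec}.
\end{proof}

Lemma~\ref{lem:dec} gives a law of large numbers that holds in all short windows at once. Fix $t$ and $\lambda>t\max_i\mu_i$. For bounded Borel $H$ put
\[
w_n(H)=\frac1{\sqrt n}\sup_{\substack{0\le a\le b\le\lambda n\\ b-a\le\sqrt n}}\Big|\int_a^b\big(H(\bX^h(s))-\pi^hH\big)ds\Big| .
\]
Decompose $H$ as in \eqref{eq:hoeff}. By Lemma~\ref{lem:dec}, $w_n(H)$ is the modulus of continuity, at scale $n^{-1/2}$, of a C-tight sequence. Therefore
\begin{equation}\label{eq:window}
w_n(H)\le2\|H\|_\infty\qquad\text{and}\qquad Ew_n(H)\to0 .
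\end{equation}
We apply this on the event $\Omega_n=\{|\bS_{\lfloor nt\rfloor}|+2\sqrt n\le\lambda n\}$, whose probability tends to one.

From here on $\nu,\Delta,\kappa$ and $\xi$ refer to $h=0$. Let $q_i(u)=\cL(X_i(u))-\pi_i$ for $u\ge0$ and $q_i(u)=0$ for $u<0$. Define
\[
\alpha^i(u)=\big(\delta_{X^i(u)}-\pi_i\big)1\{0\le u<T^i\}+q_i(u-T^i)-q_i(u),
\]
and let $\alpha^i_k$ be the same function of $\omega_k$. Then
\begin{equation}\label{eq:alpha}
\Delta^i_k(s)=\alpha^i_{k+1}(s-S^i_k),\qquad\|\alpha^i(u)\|\le\kappa(T^i,u),\qquad\int\alpha^i(u)\,du=\eta^i .
\end{equation}
The last identity holds because $\|q_i\|$ is integrable. For $i\notin K$, $u\ge0$ and $f$ degenerate on $K$, put
\[
\widehat f^{\,i,u}(\bs)=f(X_K(s_i+u))\,1\{s_i+u<s_l\text{ for all }l\in K\}.
\]
This has the form \eqref{eq:Phi}. By \eqref{eq:nu} and degeneracy,
\begin{equation}\label{eq:hat}
\big|\nu^K_k(S^i_k+u)f-\widehat f^{\,i,u}(\bS_k)\big|\le\|f\|_\infty\sum_{l\in K}\rho(u+D^{il}_k).
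\end{equation}
We write $E'$ for integration over $\omega$ alone.

\begin{lemma}\label{lem:drift}
Take $f=F_J$ and $i<j$ in $J$. If $J=\{i,j\}$, then $A^{ij}_n(t)=n^{-1/2}\sum_{k<nt}\gamma(D^{ij}_k)$ for a function $\gamma$ with $\|\gamma\|_*<\infty$ and $\int\gamma=c_{ij}$. If $|J|\ge3$, then $A^{ij}_n\Rightarrow0$.
\end{lemma}

\begin{proof}
Let $K=J\setminus\{i,j\}$. The function $f_x=(\alpha^i(u)\otimes\alpha^j(u+x))F_J$, which also depends on $(\omega,u)$, is degenerate on $K$ and bounded by
\[
\Gamma(x)=\|F_J\|_\infty\,\kappa(T^i,u)\kappa(T^j,u+x).
\]
By (i), $E'\int_0^\infty\|\Gamma\|_*du<\infty$. By \eqref{eq:alpha},
\begin{equation}\label{eq:A}
A^{ij}_n(t)=E'\int_0^\infty\Big[\frac1{\sqrt n}\sum_{k<nt}\nu^K_k(S^i_k+u)f_{D^{ij}_k}\Big]du .
\end{equation}
If $K=\emptyset$, take $\gamma(x)=E'\int_0^\infty f_x\,du$. Fubini's theorem and \eqref{eq:alpha} give $\int\gamma=c_{ij}$.

Let $K\ne\emptyset$. In view of C-tightness, \eqref{eq:conc} and dominated convergence, it suffices to show that the bracket in \eqref{eq:A} tends to zero in $L^1$ for fixed $t,\omega,u$. Put $\Phi(\bs)=\widehat f^{\,i,u}_{s_i-s_j}(\bs)$. Replacing the $k$th summand by $\Phi(\bS_k)$ causes, by \eqref{eq:hat} and \eqref{eq:conc}, an $L^1$ error of at most
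\[
\sum_{l\in K}E\,\Gamma(D^{ij}_k)\rho(u+D^{il}_k)\le\frac C{1+k},
\]
and these errors sum to $o(\sqrt n)$. By Lemma~\ref{lem:shift} with $p=1/2$, we may next replace $\Phi(\bS_k)$ by
\[
\overline\Phi_k=\tau^{-2}\int_0^\tau\!\!\int_0^\tau\Phi(\bS_k+a\be_i+b\be_j)\,da\,db .
\]
Change variables from $(a,b)$ to $(a,x)$, where $x=D^{ij}_k+a-b$. For each $x$ we then integrate $f_x(X_K(S^i_k+a+u))$ over an interval of values of $a$ of length at most $\tau$. Since $\pi f_x=0$, for large $n$ we get $|\overline\Phi_k|\le\tau^{-2}\sqrt n\int w_n(f_x)dx$ on $\Omega_n$. In any case $|\overline\Phi_k|\le\|\Gamma\|_*/\tau$. Thus
\[
\frac1{\sqrt n}\sum_{k<nt}E|\overline\Phi_k|\le\frac t{\delta^2}\int Ew_n(f_x)\,dx+\frac t\delta\|\Gamma\|_*P(\Omega_n^c).
\]
For each $\delta$ this tends to zero, by \eqref{eq:window} and dominated convergence.
\end{proof}

The next two lemmas identify the covariances of the martingales.

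\begin{lemma}\label{lem:cov}
Let $i\notin K\ne\emptyset$, $j\notin K'$ and $u,v\ge0$. Let $f$ and $g$ be degenerate on $K$ and $K'$ respectively, where $g$ is a constant if $K'=\emptyset$. Put $\theta=E[f(X^*_K(u))g(X^*_K(v))]$ if $(i,K)=(j,K')$, and $\theta=0$ otherwise. Let $\chi^{i,K}_k=1\{S^i_k<S^l_k\text{ for all }l\in K\}$. Then
\[
\frac1n\sum_{k<nt}\Big(\nu^K_k(S^i_k+u)f\cdot\nu^{K'}_k(S^j_k+v)g-\theta\chi^{i,K}_k\Big)\to0\quad\text{in }L^1 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:hat} and \eqref{eq:conc} we may replace the product by $\Phi(\bS_k)$, where $\Phi=\widehat f^{\,i,u}\,\widehat g^{\,j,v}$. If $i\in K'$ and $j\in K$, the two indicators are incompatible, so $\Phi=0=\theta$. If $i\in K'$ and $j\notin K$, we exchange the roles of the two factors. We may therefore assume that $i\notin K\cup K'$. Shifts along $\be_i$ are then admissible, and Lemma~\ref{lem:shift} with $p=0$ replaces $\Phi(\bS_k)$ by
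\[
\overline\Phi_k=\tau^{-1}\int_0^\tau\Phi(\bS_k+x\be_i)\,dx .
\]
The indicators restrict $x$ to a subinterval of $[0,\tau]$. Let $\overline\chi_k$ be its length divided by $\tau$. As all terms are bounded, we may work on $\Omega_n$ with $n$ large.

If $j\ne i$, the second factor does not depend on $x$. Hence $|\overline\Phi_k|\le\|g\|_\infty w_n(f)/\delta$, and \eqref{eq:window} applies.

If $j=i$, write $f(X_K(s+u))g(X_{K'}(s+v))=H(\bX^h(s+u\wedge v))$ with $h=|u-v|$. Then $\pi^hH=\theta$. Indeed, when $K\ne K'$ some $X^*_l$ occurs in only one factor, and the mean vanishes by degeneracy. So $|\overline\Phi_k-\theta\overline\chi_k|\le w_n(H)/\delta$, and \eqref{eq:window} applies again. Finally, when $K=K'$ we have $\overline\chi_k=\chi^{i,K}_k$ unless $|D^{il}_k|\le\tau+u+v$ for some $l\in K$. By \eqref{eq:conc}, the expected number of such $k<nt$ is at most $C(\delta n+\sqrt n)$. Let $n\to\infty$ and then $\delta\downarrow0$.
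\end{proof}

\begin{lemma}\label{lem:var}
Let $|J|\ge2$, $i\in J$ and $K=J\setminus\{i\}$. The integral defining $\sigma_J^2$ converges absolutely, and $e(\infty)=\mu_i\sigma_J^2$, where
\[
e(y)=E\Big(\int_0^y(\alpha^i(u)F_J)(X^*_K(u))\,du\Big)^2 .
\]
\end{lemma}

\begin{proof}
Construct $X^*_i$ from an initial segment of length $S^*_0>0$ followed by independent ordinary cycles, which start at $S^*_0\le S^*_1\le\cdots$. Here $ES^*_0<\infty$ by (i), and $\sum_{k\ge0}P(S^*_k\in dx)=dx/\mu_i$. The conditional law $\nu^*(s)$ of $X^*_i(s)$ given the initial segment satisfies $\|\nu^*(s)-\pi_i\|\le\kappa(S^*_0,s)$. Condition on this segment and on $X^*_K$. By degeneracy, the integrand in the definition of $\sigma_J^2$ is bounded by $CE\kappa(S^*_0,s)$, which is integrable. In particular, $t^{-1}E(\int_0^tF_J(X^*_J(s))ds)^2\to\sigma_J^2$.

Now reveal the cycles of $X^*_i$ one at a time, and let $\alpha^i_k$ refer to these cycles. We obtain
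\[
\int_0^tF_J(X^*_J(s))\,ds=r(t)+\sum_{k\ge0}\int_0^{(t-S^*_k)^+}(\alpha^i_{k+1}(u)F_J)(X^*_K(S^*_k+u))\,du,
\]
where $r(t)=\int_0^t(\nu^*(s)F_J)(X^*_K(s))ds$. Since $|r(t)|\le C(1+S^*_0\wedge t)$, we have $Er(t)^2=o(t)$. Given $X^*_K$, the summands are martingale differences. As $X^*_K$ is stationary and independent of the cycles, the second moment of their sum is $\mu_i^{-1}\int_0^te(y)dy$. Finally, $e(y)\to e(\infty)$ by \eqref{eq:alpha} and dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:dec} to each $F_J$. Write $M^J_n$ and $\xi^{J,i}_k$ for the corresponding $M_n$ and $\xi^{\{i\}}_k$. By \eqref{eq:alpha},
\[
\xi^{J,i}_k=\int_0^\infty\nu^{J\setminus\{i\}}_k(S^i_k+u)\big(\alpha^i_{k+1}(u)F_J\big)\,du .
\]
For $J=\{i\}$ this is $Y^i$ evaluated at $\omega_{k+1}$. So the increments of $\bB_n$ and of the $M^{\{i\}}_n$ come from i.i.d.\ vectors with the covariance matrix of $(\bT,\mathbf Y)$.

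Let $|J|\ge2$, $i\in J$ and $j\in J'$. Put $K=J\setminus\{i\}$, $K'=J'\setminus\{j\}$, $f=\alpha^i(u)F_J$ and $g=\alpha^j(v)F_{J'}$. Then
\[
E\big[\xi^{J,i}_k\xi^{J',j}_k\big|\cF_k\big]=E'\int_0^\infty\!\!\int_0^\infty\nu^K_k(S^i_k+u)f\cdot\nu^{K'}_k(S^j_k+v)g\,du\,dv .
\]
The integrand is bounded by $C\kappa(T^i,u)\kappa(T^j,v)$, which is integrable in $(\omega,u,v)$. Hence Lemma~\ref{lem:cov} may be applied under the integral. Together with Lemma~\ref{lem:var}, it gives
\[
\frac1n\sum_{k<nt}\Big(E\big[\xi^{J,i}_k\xi^{J',j}_k\big|\cF_k\big]-1\{(J,i)=(J',j)\}\,\mu_i\sigma_J^2\chi^{i,K}_k\Big)\to0\quad\text{in }L^1 .
\]
The same argument with $K'=\emptyset$ and $g=T^j-\mu_j$ shows that the covariations of $M^J_n$ with $\bB_n$ tend to zero. By the strong law and \eqref{eq:conc}, with probability tending to one as $k\to\infty$, the minimum $\min_{i\in J}S^i_k$ is attained at a unique index, and this index has mean $\mu_J$. So $\sum_{i\in J}\mu_i\chi^{i,J\setminus\{i\}}_k\to\mu_J$ in $L^1$, and the predictable variation of $M^J_n$ at $t$ tends to $\mu_J\sigma_J^2t$.

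By (M), $\bB_n$ and all the $M^J_n$ converge jointly. The limit of $(\bB_n,(M^{\{i\}}_n)_i)$ is $(\bB,\bW)$. For $|J|\ge2$ the limits are Brownian motions with variance rates $\mu_J\sigma_J^2$, independent of one another and of $(\bB,\bW)$. By Lemmas~\ref{lem:lt} and~\ref{lem:drift}, jointly with these, $A^{ij}_n$ converges to $c_{ij}L_{ij}$ when $J=\{i,j\}$ is a tied pair, and to zero in all other cases. All limits are continuous, so in \eqref{eq:dec} we may compose with $N^J(nt)/n\to t/\mu_J$. Summing over $J$ gives \eqref{eq:limit}.
\end{proof}

Let $N_1,N_2$ be independent standard normal variables. By L\'evy's identity, $L_{ij}(t)$ is distributed as $\sqrt t\,|N_1|/d_{ij}$. In the following corollaries (i) and (ii) are assumed, $F$ is bounded and Borel, and a constant counts as normal.

\begin{corollary}\label{cor:sign}
If $c_{ij}=0$ for all tied pairs, in particular if the means are distinct, then $Z$ is a centered Gaussian process. If the coefficients of the tied pairs are all nonnegative or all nonpositive, and are not all zero, then $Z(1)$ has a nonzero mean and is not normal. Thus for $m=2$, $Z(1)$ is normal if and only if $\mu_1\ne\mu_2$ or $c_{12}=0$.
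\end{corollary}

\begin{proof}
Only the second assertion needs proof, and we may take the coefficients to be nonnegative. Write $Z(1)=G+A$, where $A$ is the last sum in \eqref{eq:limit}. Then $G$ is centered normal, and $A$ is nonnegative and unbounded. Changing the sign of $(\bB,\bW,W_0)$ maps $(G,A)$ to $(-G,A)$. So $G$ and $A$ are uncorrelated, and $\Var Z(1)>\Var G$. If $Z(1)$ were normal, we would have $P(Z(1)<-x)>P(G<-x)$ for large $x$. This contradicts $Z(1)\ge G$.
\end{proof}

\begin{corollary}\label{cor:iff}
$Z(1)$ is normal for every $F$ if and only if $E[\eta^i(A)\eta^j(A')]=0$ for every tied pair and all Borel sets $A,A'$.
\end{corollary}

\begin{proof}
The condition says that the signed measure $E[\eta^i\otimes\eta^j]$ vanishes, so it implies $c_{ij}=0$. Conversely, for $F=1_A(x_i)1_{A'}(x_j)$ we have $c_{ij}=E[\eta^i(A)\eta^j(A')]$, and all other coefficients are zero. Apply Corollary~\ref{cor:sign}.
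\end{proof}

The theorem also covers the processes $X_i(a_it)$ with $a_i>0$, since their cycle lengths are $T^i/a_i$. A pair is then tied when $a_i/a_j=\mu_i/\mu_j$. For linear clocks, this is exactly the case excluded by the strict inequality in the main theorem of \cite{jk19}.

For use below, consider a product $F=\prod_if_i(x_i)$. With $p_i=\pi_if_i$ and $R^i=\int_0^{T^i}(f_i(X^i(u))-p_i)du$, the definitions reduce to
\begin{equation}\label{eq:prod}
Y^i=R^i\prod_{l\ne i}p_l,\qquad c_{ij}=E[R^iR^j]\prod_{l\ne i,j}p_l .
\end{equation}

\section{The three models revisited}\label{sec:models}

In each model the cycles are conditionally independent given one random vector, which makes \eqref{eq:prod} easy to evaluate.

\subsection{Parallel queues with dependent vacations}
In the setting of Subsection~\ref{sec:q}, $\mu_i=EU^i/\beta_i$. Assumption (i) holds if all $U^i$ and $Q_i(1)$ have finite variances. Assumption (ii) holds, for example, if each $Q_i$ is a nondegenerate Brownian motion with drift or the net input of an M/G/1 queue whose service times have a density. Indeed, given $\mathbf U$, the $T^i$ are then independent and have nonzero absolutely continuous components.

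Take $f_i(x)=e^{-\theta_ix}$ with $\theta_i>0$, and put $\varphi_i=\log Ee^{-\theta_iQ_i(1)}>0$. Optional stopping (see \cite{kw92}) gives $E[R^i|\mathbf U]=g_i(U^i)$, where
\[
g_i(x)=\frac{1-e^{-\theta_ix}}{\varphi_i}-\frac{p_ix}{\beta_i},\qquad p_i=\frac{1-Ee^{-\theta_iU^i}}{\varphi_i\mu_i}.
\]
Hence $E[R^iR^j]=E[g_i(U^i)g_j(U^j)]$. For identical queues with common vacations $U^i=U$ and with $\theta_i=\theta$, every pair is tied and $c_{ij}=p_1^{m-2}Eg_1(U)^2$. The function $g_1$ is strictly concave and vanishes at zero, so it has at most one positive zero. Also $Eg_1(U)=0$. Under (i) and (ii), Corollary~\ref{cor:sign} therefore answers our question: the empirical Laplace transform of the total workload is asymptotically normal if and only if the vacation length is deterministic.

\subsection{Clearing processes}
In the setting of Subsection~\ref{sec:c}, assume that $\bT$ satisfies (i) and (ii). Take the same $f_i$ and put $\psi_i=-\log Ee^{-\theta_iQ_i(1)}$. Then $E[R^iR^j]=E[g_i(T^i)g_j(T^j)]$, where now
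\[
g_i(x)=\frac{1-e^{-\psi_ix}}{\psi_i}-p_ix,\qquad p_i=\frac{1-Ee^{-\psi_iT^i}}{\psi_i\mu_i}.
\]
For two buffers cleared at the same rate, the empirical joint Laplace transform is thus asymptotically normal exactly when $g_1(T^1)$ and $g_2(T^2)$ are uncorrelated.

\subsection{Status updating}
In the setting of Subsection~\ref{sec:u}, again assume (i) and (ii). Take $X^i(u)=1\{u\ge V^i\}$ and $F=\prod_ix_i$. Then $p_i=E(T^i-V^i)^+/\mu_i$ and $E[R^iR^j]=E[g_i(T^i)g_j(T^j)]$, with $g_i(x)=E(x-V^i)^+-p_ix$.

For an explicit example, let $m=2$ and let all $T^i$ and $V^i$ be exponential with mean one. Let $T^1=T^2$ with probability $r<1$, and let them be independent otherwise. Each $X_i$ on its own is a two-state Markov chain that switches at rate one, so $p_i=1/2$ and its stationary covariance function is $e^{-2s}/4$. Here $g_i(x)=x/2-1+e^{-x}$, and direct computation gives
\[
\sigma^2=\frac1{32},\qquad E(R^i)^2=\frac14,\qquad c_{12}=\frac r{12},\qquad d_{12}^2=2(1-r).
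\]
By \eqref{eq:prod}, $\Var(Y^1+Y^2)=1/8+r/24$. By symmetry, $W_1+W_2$ is independent of $B_1-B_2$. So the fraction $P_t$ of $[0,t]$ during which the system is up to date satisfies
\[
\sqrt t\,\Big(P_t-\frac14\Big)\ \Rightarrow\ \sqrt{\frac5{32}+\frac r{24}}\;N_1+\frac r{12\sqrt{2(1-r)}}\,|N_2| .
\]
For $0<r<1$ this is a skew-normal law. Its one-sided term dominates as $r\uparrow1$, although the law of each source does not depend on $r$. Discarding the first half of the run does not remove that term. The limit then contains $L_{12}(1)-L_{12}(1/2)$, which by the arcsine law is positive with probability $1/2$.

\begin{remark}\rm
Some cases are not covered. Assumption (ii) excludes lattice valued differences $T^i-T^j$. It also excludes proportional cycle lengths, as in the Jackson network example of \cite{jk19}, which is closer to the setting of \cite{kv14}. We have not treated unbounded $F$. Finally, when the coefficients of the tied pairs have both signs, Theorem~\ref{thm:main} still gives the limit, but we have not proved that $Z(1)$ must be non-normal.
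\end{remark}

\begin{thebibliography}{99}
\bibitem{a03} Asmussen, S. (2003). {\em Applied Probability and Queues}, 2nd ed. Springer.
\bibitem{b99} Billingsley, P. (1999). {\em Convergence of Probability Measures}, 2nd ed. Wiley.
\bibitem{bi95} Borodin, A. N. and I. A. Ibragimov. (1995). Limit theorems for functionals of random walks. {\em Proc. Steklov Inst. Math.}, {\bf 195}.
\bibitem{gw93} Glynn, P. W. and W. Whitt. (1993). Limit theorems for cumulative processes. {\em Stoch. Proc. Appl.}, {\bf 47}, 299--314.
\bibitem{hm11} Hairer, M. and C. Manson. (2011). Periodic homogenization with an interface: the multi-dimensional case. {\em Ann. Probab.}, {\bf 39}, 648--682.
\bibitem{h48} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\em Ann. Math. Statist.}, {\bf 19}, 293--325.
\bibitem{hm15} Huang, L. and E. Modiano. (2015). Optimizing age-of-information in a multi-class queueing system. {\em Proc. IEEE ISIT}, 1681--1685.
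\bibitem{jk19} Jacobovic, R. and O. Kella. (2017). Asymptotic independence of regenerative processes with dependent cycles. arXiv:1711.07664. Published as: Asymptotic independence of regenerative processes with a special dependence structure. {\em Queueing Systems}, {\bf 93} (2019), 139--152.
\bibitem{js03} Jacod, J. and A. N. Shiryaev. (2003). {\em Limit Theorems for Stochastic Processes}, 2nd ed. Springer.
\bibitem{kw91} Kella, O. and W. Whitt. (1991). Queues with server vacations and L\'evy processes with secondary jump input. {\em Ann. Appl. Probab.}, {\bf 1}, 104--117.
\bibitem{kw92} Kella, O. and W. Whitt. (1992). Useful martingales for stochastic storage processes with L\'evy input. {\em J. Appl. Probab.}, {\bf 29}, 396--403.
\bibitem{kv14} Kifer, Y. and S. R. S. Varadhan. (2014). Nonconventional limit theorems in discrete and continuous time via martingales. {\em Ann. Probab.}, {\bf 42}, 649--688.
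\bibitem{kt26a} Kordalis, L. and S. Trevezas. (2026). Discrete time-multidimensional renewal theory and applications. arXiv:2606.31455.
\bibitem{kt26b} Kordalis, L. and S. Trevezas. (2026). Multi-time Markov renewal chains and stratified renewal theorems. arXiv:2607.07283.
\bibitem{l82} Lindvall, T. (1982). On coupling of continuous-time renewal processes. {\em J. Appl. Probab.}, {\bf 19}, 82--89.
\bibitem{s55} Smith, W. L. (1955). Regenerative stochastic processes. {\em Proc. Roy. Soc. London Ser. A}, {\bf 232}, 6--31.
\bibitem{s74} Stidham, S., Jr. (1974). Stochastic clearing systems. {\em Stoch. Proc. Appl.}, {\bf 2}, 85--113.
\bibitem{t00} Thorisson, H. (2000). {\em Coupling, Stationarity, and Regeneration}. Springer.
\bibitem{w81} Whitt, W. (1981). The stationary distribution of a stochastic clearing process. {\em Oper. Res.}, {\bf 29}, 294--308.
\bibitem{yk12} Yates, R. D. and S. Kaul. (2012). Real-time status updating: multiple sources. {\em Proc. IEEE ISIT}, 2666--2670.
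\end{thebibliography}
\end{document}
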